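# A short convergence proof for outer approximation of mixed-integer quadratic bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kleinert, Grimm, and Schmidt have adapted outer approximation to bilevel problems with a mixed-integer convex-quadratic upper level, a continuous convex-quadratic lower level, and bounded integer linking variables. Their multi-tree method is finite and correct if the constraint region is bounded, the big-$M$ bounds are valid, and the Abadie constraint qualification holds at the solutions of the feasible subproblems. We give a simpler proof of this theorem under the same assumptions. For fixed integer variables, the lower-level duality gap is the sum of three nonnegative Taylor terms. The cut forces two of them to vanish, and the constraint qualification does the same for the third. One cut therefore removes every point with the given integer assignment that has a positive gap. This argument covers feasible and infeasible subproblems together, needs no multipliers for either, and does not involve the upper-level objective. It also proves the corresponding theorem for the single-tree method.

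**Keywords** Bilevel optimization · Outer approximation · Finite termination · Abadie constraint qualification

**Mathematics Subject Classification** 90C11 · 90C20 · 90C26 · 90C46

## 1 Introduction

Bilevel problems describe decisions that anticipate the optimal reaction of another agent; see [3]. They are nonconvex even if both levels are linear, so global methods have to rely on additional structure. This paper concerns the class

$$
\begin{aligned}
\min_{x,y}\quad & q_u(x,y)=\tfrac12x^\top H_ux+c_u^\top x+\tfrac12y^\top G_uy+d_u^\top y\\
\text{s.t.}\quad & Ax+By\ge a,\qquad x_i\in\mathbb Z\cap[x_i^-,x_i^+]\ \text{ for } i\in I,\\
& y\in\operatorname*{arg\,min}_{y'}\big\{\tfrac12y'^\top G_ly'+d_l^\top y' : Cx_I+Dy'\ge b\big\},
\end{aligned}\tag{1}
$$

with symmetric positive semidefinite matrices $H_u$, $G_u$, and $G_l$. The vector $x$ has a bounded integer part $x_I$ and a continuous part $x_R$, and only $x_I$ enters the lower level. Ties at the lower level are broken in favor of the upper level.

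Kleinert, Grimm, and Schmidt [8] replace lower-level optimality by a strong-duality constraint and approximate this constraint by cuts. Their main result [8, Theorem 1] is the finiteness and correctness of the resulting multi-tree method. Its standing assumptions are a bounded constraint region, valid big-$M$ bounds, and the Abadie constraint qualification for the feasible subproblems. The single-tree analogue [8, Theorem 2], which builds on [13], is stated there without a formal proof.

Outer approximation is due to Duran and Grossmann [4]. Fletcher and Leyffer [6] simplified the termination proof, and their argument has two parts. If a subproblem is feasible, its optimality conditions and the convexity of the objective show that the cuts leave no better point with the same integer assignment. If it is infeasible, the optimality conditions of an auxiliary problem show that the cuts exclude the assignment. The same division appears in [1,10,15] and in the recent work of Tamm and Kronqvist [14], who weaken the constraint qualification for a modified algorithm. In [8], the two parts are Lemmas 3 and 4. The second of them is proved by a computation with the Karush–Kuhn–Tucker (KKT) multipliers of the auxiliary problem.

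We replace both parts by one statement: *on the integer assignment for which it was generated, the cut is equivalent to the strong-duality constraint*. A master solution that repeats an assignment is therefore bilevel feasible, and the method stops. The proof consists of one Taylor expansion. It uses that the gap is quadratic and nonnegative, so it does not apply to general convex mixed-integer problems.

The ingredients have clear precedents. Passing from a cut to a direction in the linearized tangent cone is a step from [6] and [8, Lemma 3]. Our expansion is the one behind Mangasarian's description of the solution set of a convex quadratic program [11]. Recovering that set from a single linearization is the minimum principle sufficiency of Ferris and Mangasarian [5]. Its links to weak sharp minima, error bounds, and Abadie's condition are studied in [2,9]. For feasible subproblems, our key lemma is a variant of these results. What we add is its application to the duality gap, where it settles both kinds of subproblems at once. None of these results, and no lemma of [8], is used in our proofs.

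Section 2 derives the single-level reformulation. Section 3 proves both theorems and examines their assumptions, and Sect. 4 concludes.

## 2 The single-level reformulation

This section is standard and describes the setting of [8].

### 2.1 Notation and textbook facts

Let

$$
P:=\{(x,y): Ax+By\ge a,\ Cx_I+Dy\ge b,\ x_i\in\mathbb Z\cap[x_i^-,x_i^+]\text{ for } i\in I\}.
$$

As in [8], the set $P$ is bounded throughout. We write $\mathcal F\subseteq P$ for the feasible set of (1) and $N$ for the finite number of assignments $x_I$ that occur in $P$. After shifting the integer variables and removing fixed ones, we have $x_i^-=0$ and $x_i^+\ge1$. We use the seminorm $\|v\|_G:=(v^\top G_lv)^{1/2}$.

Two facts on quadratic programs are needed. The KKT conditions are necessary and sufficient for minimizing a convex quadratic function subject to linear constraints [12, Chapters 12 and 16]. Moreover, a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [7].

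### 2.2 The duality gap

For $z=(x,y,\lambda)$, we write $q_u(z):=q_u(x,y)$ and define

$$
Z:=\{z:(x,y)\in P,\ G_ly+d_l=D^\top\lambda,\ \lambda\ge0\},
$$

$$
c(z):=y^\top G_ly+d_l^\top y-b^\top\lambda+\lambda^\top Cx_I .
$$

The function $c$ is the duality gap of the lower level.

**Lemma 1** *The gap $c$ is nonnegative on $Z$. Furthermore, $(x,y)\in\mathcal F$ if and only if there is a $\lambda$ with $(x,y,\lambda)\in Z$ and $c(x,y,\lambda)=0$.*

*Proof* On $Z$, the equation $G_ly+d_l=D^\top\lambda$ gives $c(z)=\lambda^\top(Cx_I+Dy-b)\ge0$. Hence, $c(z)=0$ is the complementarity condition of the lower level. The other KKT conditions are part of the definition of $Z$. □

### 2.3 The binary expansion

Following [16], the product $\lambda^\top Cx_I$ is linearized in [8] with binary variables $s_{jr}$ and continuous variables $w_{jr}$, where $j\in I$ and $1\le r\le\lfloor\log_2x_j^+\rfloor+1$. With $\mu:=C^\top\lambda$ and given big-$M$ bounds $\underline\lambda,\overline\lambda$, the constraints are

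$$
\begin{gathered}
x_j=\sum_r2^{r-1}s_{jr},\qquad \underline\lambda_js_{jr}\le w_{jr}\le\overline\lambda_js_{jr},\\
\underline\lambda_j(1-s_{jr})\le\mu_j-w_{jr}\le\overline\lambda_j(1-s_{jr}).
\end{gathered}\tag{2}
$$

For $s_{jr}\in\{0,1\}$, the inequalities say exactly that $w_{jr}=s_{jr}\mu_j$ and $\underline\lambda_j\le\mu_j\le\overline\lambda_j$. Thus, $s$ and $w$ are determined by $z$, and $\sum_{j,r}2^{r-1}w_{jr}=\lambda^\top Cx_I$. We can therefore suppress $s$ and $w$ and keep only the restriction

$$
\underline\lambda\le C^\top\lambda\le\overline\lambda. \tag{3}
$$

The reformulation in [8] presupposes that these bounds lose no bilevel-feasible point.

**Assumption 1** For every $(x,y)\in\mathcal F$, at least one multiplier $\lambda$ as in Lemma 1 satisfies (3).

## 3 Convergence of the two outer-approximation approaches

### 3.1 The multi-tree approach

The cut at a point $\bar y$ is obtained by linearizing the term $y^\top G_ly$ of the gap. It reads $\bar c(\bar y;z)\le0$, where

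$$
\begin{aligned}
\bar c(\bar y;z)&:=2\bar y^\top G_ly-\bar y^\top G_l\bar y+d_l^\top y-b^\top\lambda+\lambda^\top Cx_I\\
&\phantom{:}=c(z)-\|y-\bar y\|_G^2 .
\end{aligned}\tag{4}
$$

In particular, $\bar c\le c$. The master problem of iteration $p$ is

$$
\min_z\ q_u(z)\quad\text{s.t.}\quad z\in Z,\quad (3),\quad \bar c(\bar y^\ell;z)\le0\ \text{ for } \ell=0,\dots,p-1. \tag{M$^p$}
$$

Written with (2), it is the mixed-integer quadratic program of [8].

Given a master solution $z^p$, we fix its integer assignment and obtain the polyhedron $Z^p:=\{z\in Z:x_I=x_I^p\}$. The subproblem is

$$
\min_z\ q_u(z)\quad\text{s.t.}\quad z\in\mathcal S^p:=\{z\in Z^p:c(z)\le0\}. \tag{S$^p$}
$$

If it is infeasible, one solves the feasibility problem

$$
\min_z\ c(z)\quad\text{s.t.}\quad z\in Z^p. \tag{F$^p$}
$$

In both cases, the computed solution is denoted by $\bar z^p=(\bar x^p,\bar y^p,\bar\lambda^p)$.

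All these problems attain their minima when they are feasible. The $(x,y)$-projection of the master's feasible set is a finite union of bounded polyhedra. By Lemma 1, the projection of $\mathcal S^p$ consists of the points of $P$ with $x_I=x_I^p$ and lower-level optimal $y$, so it is compact as well. Finally, (F$^p$) minimizes a nonnegative quadratic function over a polyhedron that contains $z^p$.

The *tangent cone* of (S$^p$) at $\bar z\in\mathcal S^p$ consists of the limits of quotients $(z_k-\bar z)/t_k$ with $z_k\in\mathcal S^p$ and $t_k\downarrow0$. The *linearized tangent cone* consists of the directions $d$ that satisfy $\nabla c(\bar z)^\top d\le0$ and the homogeneous versions of the constraints of $Z^p$ that are active at $\bar z$.

**Assumption 2** (Abadie constraint qualification) Whenever (S$^p$) is feasible, these two cones coincide at $\bar z^p$.

This is Assumption 1 of [8]. The subproblem there also contains $w$, which is a linear function of $\lambda$ once $x_I$ is fixed. Appending $w$ transforms both cones by the same injective linear map, so the two formulations are equivalent.

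The next lemma is the core of the proof.

**Lemma 2** *Under Assumption 2, a point $z\in Z^p$ satisfies $\bar c(\bar y^p;z)\le0$ if and only if $z\in\mathcal S^p$.*

*Proof* The "if" part follows from $\bar c\le c$. For the converse, write $\bar z=\bar z^p$. This point minimizes $c$ over $Z^p$, because it solves (F$^p$) or has gap zero. Since $x_I$ is constant on $Z^p$, Taylor's formula gives

$$
c(z)=\underbrace{c(\bar z)}_{\ge0}+\underbrace{\nabla c(\bar z)^\top(z-\bar z)}_{\ge0}+\underbrace{\|y-\bar y\|_G^2}_{\ge0}\qquad\text{for all } z\in Z^p. \tag{5}
$$

The first term is nonnegative by Lemma 1. The second is nonnegative because $\bar z$ minimizes $c$ over the convex set $Z^p$. By (4), these two terms add up to $\bar c(\bar y;z)$.

Now let $z\in Z^p$ satisfy the cut. Then the first two terms vanish. Hence, (S$^p$) is feasible, and $z-\bar z$ lies in its linearized tangent cone at $\bar z$. By Assumption 2,

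$$
z-\bar z=\lim_{k\to\infty}\,(z_k-\bar z)/t_k\qquad\text{with } z_k\in\mathcal S^p,\ t_k>0 .
$$

Each $z_k$ has gap zero, so (5) applied to $z_k$ yields $\|y_k-\bar y\|_G=0$. Dividing by $t_k$ and passing to the limit gives $\|y-\bar y\|_G=0$. Thus, the third term vanishes too, and $c(z)=0$. □

In our notation, the multi-tree method is as follows.

> **Algorithm 1** (Multi-tree method [8, Algorithm 1])
>
> Start with $\phi=-\infty$, $\Phi=\infty$, and $p=0$. While $\phi<\Phi$, repeat these steps.
>
> 1. If (M$^p$) is infeasible, report infeasibility and stop. Otherwise, compute a solution $z^p$ and set $\phi=q_u(z^p)$.
> 2. Compute $\bar z^p$ from (S$^p$) or, if $\mathcal S^p=\emptyset$, from (F$^p$).
> 3. If $\mathcal S^p\ne\emptyset$ and $q_u(\bar z^p)<\Phi$, set $z^*=\bar z^p$ and $\Phi=q_u(\bar z^p)$.
> 4. Add the cut $\bar c(\bar y^p;z)\le0$ and increase $p$ by one.
>
> Return $z^*$.

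**Theorem 1** *Let $P$ be bounded and let Assumptions 1 and 2 hold. Then Algorithm 1 stops after at most $N+1$ iterations. It reports infeasibility if $\mathcal F=\emptyset$. Otherwise, it returns a point whose $(x,y)$-part is a global solution of (1).*

*Proof* Suppose that $x_I^k=x_I^p$ for some $p<k$. The point $z^k\in Z^p$ satisfies the cut of iteration $p$, so Lemma 2 gives $z^k\in\mathcal S^p=\mathcal S^k$. Iteration $k$ therefore ends with $\Phi\le q_u(z^k)=\phi$, and the algorithm stops. Since there are only $N$ assignments, this proves the iteration bound.

By Assumption 1 and $\bar c\le c$, every point of $\mathcal F$ extends to a point that is feasible for all master problems. Hence, a report of infeasibility is correct, and $\phi\le q_u$ holds on $\mathcal F$ throughout. If the loop ends with $\Phi\le\phi<\infty$, then $z^*$ has been set. Its $(x,y)$-part lies in $\mathcal F$ by Lemma 1 and has the value $\Phi\le\phi$, so it is optimal. □

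### 3.2 The single-tree approach

The single-tree method maintains a list of open nodes. A node is a box with integer bounds for $(x_I,s)$. Its node problem is the continuous relaxation of the current master problem, written with (2) and restricted to the box.

> **Algorithm 2** (Single-tree method [8, Algorithm 2])
>
> Start with $\Phi=\infty$, $p=0$, and the full box as the only open node. While there is an open node, select one, solve its problem, and apply the first case that fits.
>
> 1. If the problem is infeasible or its value is at least $\Phi$, discard the node.
> 2. If $(x_I,s)$ is integral in the solution, call this solution $z^p$ and perform Steps 2–4 of Algorithm 1. The node stays open, and the cut applies to all nodes.
> 3. Otherwise, replace the node by two nodes by branching on a fractional integer variable.
>
> Return $z^*$ if it has been set, and report infeasibility otherwise.

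Two details are left open in [8]. First, its pseudocode names only $x_I$ for branching. Since the subproblem needs an integral $s$, we count the bits among the integer variables.

Second, it does not mention unbounded node problems. These can occur only if $P=\emptyset$, and we then report infeasibility. Indeed, a recession direction of the continuous relaxation of $P$ has a zero $x_I$-part, so it is a recession direction of each nonempty slice of $P$ with fixed $x_I$. If $P\neq\emptyset$, the relaxation is therefore bounded. All other feasible node problems attain their minima by [7].

**Theorem 2** *Let $P$ be bounded and let Assumptions 1 and 2 hold. Then Algorithm 2 is finite and executes Case 2 at most $N$ times. It reports infeasibility if $\mathcal F=\emptyset$. Otherwise, it returns a point whose $(x,y)$-part is a global solution of (1).*

*Proof* Suppose that an integral node solution $z$ repeats an earlier assignment $x_I^p$. Lemma 2 gives $z\in\mathcal S^p$, so $q_u(z)\ge q_u(\bar z^p)\ge\Phi$ and the node is discarded. Thus, Case 2 occurs at most $N$ times. Case 3 splits a bounded integer box into two smaller disjoint boxes and hence occurs finitely often. Case 1 removes a node, so the algorithm is finite.

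Let $(x,y)\in\mathcal F$. As in the proof of Theorem 1, it extends to a point that is feasible for all master problems. Branching keeps this point in an open node, so some node containing it is eventually discarded. The problem of that node is feasible with value at most $q_u(x,y)$, which implies $\Phi\le q_u(x,y)$. Since every incumbent is bilevel feasible by Lemma 1, the claims follow. □

### 3.3 The role of the assumptions

The proof shows where each hypothesis is needed.

*Remark 1* Lemma 2 does not use the optimality of $\bar z^p$ for $q_u$, and the proof of Theorem 1 uses no property of $q_u$ beyond the existence of minimizers. Under the same assumptions, Theorem 1 thus holds for every continuous upper-level objective, provided that (M$^p$) and (S$^p$) are solved globally. Assumption 1 plays no part in termination. For correctness, it is enough that it holds for one optimal solution whenever $\mathcal F\ne\emptyset$.

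*Remark 2* For a feasible subproblem, the conclusion of Lemma 2 is equivalent to the Abadie condition. Indeed, the conclusion says that $\mathcal S^p$ is the polyhedron $\{z\in Z^p:\nabla c(\bar z^p)^\top(z-\bar z^p)\le0\}$. The tangent cone of this polyhedron at $\bar z^p$ is the linearized tangent cone of (S$^p$).

Assumption 2 cannot be dropped from Theorem 1. The following instance is a bilevel counterpart of known cycling examples such as [14, Example 1].

*Example 1* Minimize $x-y$ subject to $x\in\{0,1\}$, $y\le1$, and $y\in\arg\min\{\frac12y'^2:y'\ge0\}$. The set $P=\{0,1\}\times[0,1]$ is bounded. Since $C=0$, Assumption 1 holds for any bounds $\underline\lambda\le0\le\overline\lambda$. We have $c(z)=y^2$, so the subproblem returns $\bar y=0$ and the cut reads $0\le0$. Every master problem therefore has the solution $(x,y)=(0,1)$, and Algorithm 1 runs forever with $\phi=-1<0=\Phi$.

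## 4 Conclusion

We have reproved both convergence theorems of [8] under their original assumptions: a bounded constraint region, valid big-$M$ bounds, and the Abadie constraint qualification for the feasible subproblems. The separate analyses of feasible and infeasible subproblems are replaced by the expansion (5). It shows that a single cut enforces lower-level optimality on the whole integer assignment for which it was generated, and finite termination then follows by counting assignments.
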